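# SHARP TAIL CONDITIONS AND A STRONG LAW FOR PARTIAL SUMS INDEXED BY LATTICE SURFACES

Claude

*Autonomous unpublished manuscript*

Let independent copies of a nonnegative random mass $X$ be attached to the points of $\mathbb Z^d$, and let $2\le m<d$. We study the largest total mass $W_n$ of the image of $\{0,\dots,n\}^m$ under a 1-Lipschitz map into $\mathbb Z^d$ which sends the origin to the origin. The order of $EW_n$ is determined for every law of $X$ and every $n$. The ratio $W_n/n^m$ is shown to converge almost surely, and a necessary and sufficient condition is given for the limit to be finite. For $m\ge3$ the condition is $EX^{d/m}<\infty$. For $m=2$ it is a strictly stronger integral test, which is equivalent to no moment condition. With $m=d-1$, the same criterion decides whether the heaviest antichain in $\{1,\dots,n\}^d$ has mass $O(n^{d-1})$.

*Key words and phrases.* Set-indexed partial sums, bracketing, chaining, greedy lattice animals, Lipschitz surfaces, lower layers, heavy tails.

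## 1. Introduction.

This paper gives the exact condition on the tail of an i.i.d. field of nonnegative masses under which the heaviest lattice surface of dimension at least two has mass proportional to its size. A strong law is proved under this condition, together with matching upper and lower bounds which hold for every tail.

Let $\{X_x: x\in\mathbb Z^d\}$ be independent copies of a random variable $X\ge0$, and let $T_n=\{0,\dots,n\}^m$. A *surface of side $n$* is a map $\gamma:T_n\to\mathbb Z^d$ with $\gamma(0)=0$, each coordinate of which changes by at most one between nearest neighbors. We study

$$W_n=\max_\gamma\sum_{x\in\gamma(T_n)}X_x .\tag{1.1}$$

A surface may fold and intersect itself, and each site is counted once.

Maxima of this kind arise in the study of set-indexed partial sums. If a set with a Lipschitz boundary is bracketed between unions of lattice cells, the error is controlled by the mass of the cells which meet the boundary. Ossiander (1987), adapting the stratified chaining of Bass (1985), showed that a central limit theorem needs only second moments when the $L_2$ bracketing integral converges. For lattice sums see Alexander and Pyke (1986). In her closing remarks Ossiander turns to lattice sums and to heavy tails, and suggests, following Bass and Pyke (1985), that the admissible entropy depends on the tail index. For (1.1) we find the exact relation between the index class and the tail.

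Entropy alone gives a first approximation. Surfaces can be enclosed in $\exp\{C(n/h)^m\}$ brackets of width $h$, which suggests that a surface meets about $n^mp^{m/d}$ points of a random set of density $p$. Adding over the levels of $X$ leads to the condition

$$\int_0^\infty P(X>u)^{m/d}\,du<\infty .\tag{1.2}$$

On the other hand, the Borel–Cantelli lemma shows that $W_n=O(n^m)$ a.s. requires $EX^{d/m}<\infty$.

When $m=1$, the gap between these conditions is the linear growth problem for greedy lattice animals and last passage percolation. Cox, Gandolfi, Griffin and Kesten (1993) and Gandolfi and Kesten (1994) proved linear growth under a logarithmic strengthening of $EX^d<\infty$, and Martin (2002, 2004) proved it under (1.2). Ganguly, Ginsburg and Nam (2024) showed that a second moment is not sufficient in the plane. Baslingker, Spivak and Virág (2026a, b) then found the exact integral test for paths and animals.

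The earlier work known to us for $m\ge2$ does not address the critical tail. It includes the width of a random order [Winkler (1985)], Lipschitz percolation [Grimmett and Holroyd (2012)] and minimal surfaces in a random environment [Dembin, Elboim, Hadas and Peled (2024)].

Here we settle the problem for all $2\le m<d$. Put $\Phi(0)=0$ and, for $b>0$,

$$\Phi(b)=\begin{cases}b\,\{\ln(e^d+1/b)\}^{(d-2)/2}&\text{if }m=2,\\ b&\text{if }m\ge3.\end{cases}$$

We prove that $W_n/n^m$ converges a.s. to a finite constant if

$$\int_1^\infty\Phi\big(u^{d/m}P(X>u)\big)\,\frac{du}{u}<\infty,\tag{1.3}$$

and to infinity otherwise. For $m\ge3$, (1.3) says that $EX^{d/m}<\infty$. Thus the obvious necessary condition, which is insufficient for planar paths, is sufficient for surfaces of dimension three or more in every codimension. For $m=2$ it is insufficient. In that case $EX^{d/2}(LLX)^{(d-2)/2}<\infty$ suffices, and the power of the iterated logarithm cannot be lowered. Here $Lx=\ln(x\vee e)$.

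Informally, the distinction is that between recurrence and transience. A surface has Dirichlet energy $O(n^m)$, which must be shared among all scales. When $m\ge3$, a Lipschitz detour of height $h$ costs energy of order $h^m$. When $m=2$, the cost can be reduced by a logarithmic factor by spreading the detour over the distance to the next comparable mass. That distance depends on how rare the mass is, and so the tail probability appears inside the logarithm in (1.3). The idea of a quadratic budget shared among scales goes back to the matching theorems of Leighton and Shor (1989) and Talagrand (1994), and a multiscale construction for paths is given by Ganguly, Ginsburg and Nam (2024).

Section 2 contains the notation and three deterministic lemmas. The two-sided bound on $EW_n$ is proved in Section 3. The strong law, and a discussion of (1.3) when $m=2$, are given in Section 4.

## 2. Notation and assumptions.

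Throughout, $2\le m<d$ and $c=d-m$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The letter $C$ denotes a positive constant which depends only on $d$ and may change from line to line. Numbered constants are fixed. The masses are i.i.d., finite and nonnegative, and no moment is assumed.

DEFINITION 2.1. A surface is a *graph* if $\gamma(t)=(t,\varphi(t))$ for some $\varphi:T_n\to\mathbb Z^c$. Let $G_n$ be the maximum in (1.1) taken over graphs. When $m=d-1$, let $U_n$ be the largest mass of an antichain of $\{1,\dots,n\}^d$ in the coordinatewise order.

Clearly $G_n\le W_n$, and $W_n$, $G_n$ and $U_n$ are nondecreasing in $n$.

DEFINITION 2.2. For integers $k,K\ge0$ let

$$p_k=P(X>2^{mk}),\qquad b_k=2^{dk}p_k,$$

$$\Psi_K(X)=\sum_{k\le K}\Phi(b_k)+\sum_{k>K}2^{-c(k-K)}b_k,\qquad \Psi_\infty(X)=\sum_{k\ge0}\Phi(b_k).$$

For $0\le K\le\infty$ define, with $\inf\varnothing=\infty$,

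$$\tau_K=\inf\{\tau>0:\Psi_K(X/\tau)\le1\}.\tag{2.1}$$

The function $\Phi$ is continuous and increasing, $\Phi(b)\ge b$, and $\Phi(b)/b$ is nonincreasing. In particular $\Phi$ is subadditive and $\Psi_K\le\Psi_\infty$. Also

$$v\Phi(b)\le\Phi(vb)\le Cv^{1/2}\Phi(b),\qquad 0\le v\le1.\tag{2.2}$$

For $2^{mk}\le u\le2^{m(k+1)}$ we have $2^{-d}b_{k+1}\le u^{d/m}P(X>u)\le2^db_k$. Hence (1.3) is equivalent to $\Psi_\infty(X)<\infty$. Dividing $X$ by $2^{mj}$ replaces $b_k$ by $2^{-dj}b_{k+j}$. By (2.2), condition (1.3) is therefore unaffected by scaling $X$, and is equivalent to $\tau_\infty<\infty$.

LEMMA 2.1. *If $b_k=\sum_{i\ge k}2^{-d(i-k)}a_i$ with $a_i\ge0$, then*

$$\sum_k\Phi(a_k)\le\sum_k\Phi(b_k)\le C\sum_k\Phi(a_k).$$

*The indices may range over all nonnegative integers or over $\{0,\dots,J\}$.*

PROOF. The first inequality follows from monotonicity. By subadditivity and (2.2), $\Phi(b_k)\le C\sum_{i\ge k}2^{-d(i-k)/2}\Phi(a_i)$. Now sum over $k$. □

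LEMMA 2.2. (a) *Suppose $F\subset T_n\times\mathbb Z^c$ satisfies $|x|\le|t|$ and $|x-x'|\le|t-t'|$ for all $(t,x),(t',x')\in F$. Then $F$ lies on a graph of side $n$.*

(b) *If $m=d-1$, then $U_n$ is stochastically dominated by $G_{3n}$.*

PROOF. For (a), define the $a$th coordinate of $\varphi(s)$ to be the minimum of $x_a+|s-t|$ over $(t,x)\in F\cup\{0\}$.

For (b), relabel the site $z$ as $(t,x)$, where $x=z_d$ and $t_a=z_a-z_d+2n$ for $a\le m$. This is a bijection of $\mathbb Z^d$. If $x-x'>|t-t'|$, then $z$ exceeds $z'$ in every coordinate. Thus every antichain of $\{1,\dots,n\}^d$ becomes a set to which (a) applies with side $3n$. □

We next describe the approximations used for chaining. Let $n=2^K$. For $0\le j\le K$ let $\mathscr D_j$ be the partition of $[0,n]^m$ into dyadic cubes of side $2^j$, with boundary points assigned so that the partitions are nested. Below, a *cube* is a member of some $\mathscr D_j$. Write $\ell(Q)$ for its side, $t_Q$ for its lowest corner, and $\|f\|_Q=\sup_Q|f|$.

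A surface satisfies $|\gamma|\le mn$. It can therefore be extended to a $C$-Lipschitz map on $\mathbb R^m$ which vanishes outside $[-n,2n]^m$. Fix such an extension for each surface.

DEFINITION 2.3. Let $A_Q$ be the orthogonal projection of $\gamma$ in $L_2(Q)$ onto the affine maps. If $Q'$ is the parent of $Q$, put

$$\Delta_Q=\|A_Q-A_{Q'}\|_Q,\qquad e_Q=\ell(Q)^{m-2}\Delta_Q^2 .$$

For the largest cube, $A_{Q'}$ is taken to be zero.

The next lemma is a case of the theorem of Dorronsoro (1985). We include the short proof.

LEMMA 2.3. *For every surface of side $n=2^K$, we have $\|\gamma-A_Q\|_Q\le C\ell(Q)$ for all $Q$, and*

$$\sum_Qe_Q\le Cn^m.\tag{2.3}$$

PROOF. Every affine map satisfies $\|A\|_Q^2\le C\ell(Q)^{-m}\int_Q|A|^2$. The projection is thus bounded in the norm $\|\cdot\|_Q$. Since it preserves constants, the first assertion follows.

The largest cube contributes at most $Cn^m$ to (2.3). For any other cube, $A_Q-A_{Q'}$ is the projection in $L_2(Q)$ of $\gamma-A_{Q'}$. These cubes therefore contribute at most

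$$C\sum_j4^{-j}\sum_{Q\in\mathscr D_j}\int_Q|\gamma-A_Q|^2.\tag{2.4}$$

For given $j$ write $\gamma=\gamma_1+\gamma_2$, where the Fourier transform of $\gamma_1$ is $\hat\gamma(\xi)\mathbf 1_{[|\xi|\le2^{-j}]}$. Two applications of Poincaré's inequality to $\gamma_1$ give

$$\int_Q|\gamma-A_Q|^2\le C16^j\int_Q|\nabla^2\gamma_1|^2+C\int_Q|\gamma_2|^2,\qquad Q\in\mathscr D_j.$$

By Plancherel's theorem, (2.4) is at most

$$C\int|\hat\gamma(\xi)|^2\sum_j\min(4^j|\xi|^4,4^{-j})\,d\xi\le C\int|\nabla\gamma|^2\le Cn^m.\qquad\square$$

## 3. The order of growth and probability bounds.

We first state the main estimate and deduce it from two propositions. The rest of the section is devoted to their proofs.

THEOREM 3.1 (Order of growth). *Let $2\le m<d$, $n\ge1$ and $K=\lceil\log_2n\rceil$. For every law of $X\ge0$,*

$$C^{-1}n^m\tau_K\le EG_n\le EW_n\le Cn^m\tau_K.\tag{3.1}$$

*If $m=d-1$, the same upper and lower bounds hold for $EU_n$.*

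COROLLARY 3.1 (The critical tail). *If $P(X>u)\asymp u^{-d/m}$ as $u\to\infty$, then as $n\to\infty$,*

$$EW_n\asymp\begin{cases}n^2(\ln n)^{2/d}(\ln\ln n)^{1-2/d}&\text{if }m=2,\\ n^m(\ln n)^{m/d}&\text{if }m\ge3.\end{cases}$$

PROOF. Uniformly in $\tau\ge1$ and $K\ge1$, $\Psi_K(X/\tau)\asymp K\Phi(\tau^{-d/m})$. Solve for $\tau$ in (2.1). □

PROPOSITION 3.1. *If $\Psi_K(X)\le1$, then $EW_{2^K}\le C2^{mK}$. If $\Psi_\infty(X)\le1$, then*

$$\sum_KP(W_{2^K}>C2^{mK})<\infty.\tag{3.2}$$

PROPOSITION 3.2. *If $\Psi_K(X)>1$ and $n\ge\max(1,2^{K-3})$, then $EG_n\ge2^{mK}/C$. If $m=d-1$, then also $EU_n\ge2^{mK}/C$.*

PROOF OF THEOREM 3.1. Apply Proposition 3.1 to $X/\tau$ whenever $\Psi_K(X/\tau)\le1$, and Proposition 3.2 to $X/\tau$ for $\tau<\tau_K$. This gives (3.1) and the lower bound for $EU_n$.

Now let $K'=\lceil\log_23n\rceil$, so that $n\ge2^{K'-3}$. Lemma 2.2(b), (3.1) and Proposition 3.2 give

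$$EU_n\le EG_{3n}\le Cn^m\tau_{K'}\le C\,EG_n\le Cn^m\tau_K.\qquad\square$$

The proof of Proposition 3.1 stratifies the masses by size. As in Bass (1985) and Ossiander (1987), the chain of approximations is stopped at a scale which depends on the stratum. Below that scale we follow only the branches which lead to a mass, and record an approximation only where they fork or end. The following lemma treats one stratum. The integers $s_R$ in it will let a stratum use less energy in the places where heavier masses are present.

Let $n=2^K$, let $1\le h\le L\le n$ be powers of two, and put $D=d(m+1)$. The letter $R$ ranges over the $M=(n/L)^m$ cubes of side $L$. Given $\Pi\subset\mathbb Z^d$, a *selection* consists of

- a surface $\gamma$ of side $n$;
- a nonempty set $H\subset\Pi$, and points $t_x\in T_n$ with $\gamma(t_x)=x$ for $x\in H$;
- an integer $s_R\ge0$ for each $R$.

For a selection define $\sigma=\sum_R2^{s_R}$ and

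$$\alpha_Q=\begin{cases}L/\ell(Q)&\text{if }\ell(Q)\ge L,\\ 2^{-s_R/D}&\text{if }Q\subsetneq R\text{ and }t_x\in Q\text{ for some }x\in H,\\ 0&\text{otherwise.}\end{cases}\tag{3.3}$$

LEMMA 3.1 (Exponential bound). *Let $\Pi$ be a random set with $P(H\subset\Pi)\le p^{\operatorname{card}H}$ for every finite $H$. Suppose that $\theta:=ph^cL^m\le2^d$, and that $w>0$ satisfies*

$$w\le h^m,\qquad w\sum_{j:\,h\le2^j<L}2^{-j(m-2)}\le2h^2.\tag{3.4}$$

*There is a constant $C_1$, depending only on $d$, such that the supremum over all selections*

$$Z=\sup\Big\{\operatorname{card}H-w^{-1}\sum_Q\alpha_Qe_Q-C_1\sigma\Big\}$$

*satisfies $Ee^Z\le\theta$. Here $Z=-\infty$ if there is no selection.*

PROOF. Let $\mathscr G_Q$ be the set of affine maps $t\mapsto a+B(t-t_Q)/\ell(Q)$ for which all $D$ entries of $a$ and $B$ lie in $h\mathbb Z$. Every affine map is within $(m+1)h$ of $\mathscr G_Q$ in the norm $\|\cdot\|_Q$. The entries of an affine map are bounded by twice its norm. Hence, for every affine $A$ and $0<\alpha\le1$,

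$$\sum_{B\in\mathscr G_Q}\exp\{-\alpha\|B-A\|_Q^2/4h^2\}\le C\alpha^{-D/2}.\tag{3.5}$$

*Encoding a selection.* Let $N=\operatorname{card}H$, and let $N_R$ be the number of $x\in H$ with $t_x\in R$. Let $q_x$ be the cube of side $h$ which contains $t_x$. Let $\mathscr T$ consist of all cubes of side at least $L$, all the $q_x$, and, for each pair $x,y\in H$, the smallest cube containing $q_x\cup q_y$. At most $2M$ members of $\mathscr T$ have side at least $L$. At most $2N_R$ lie strictly inside $R$, because a rooted tree has fewer forks than leaves.

For $Q\in\mathscr T$, let $B_Q$ be a point of $\mathscr G_Q$ nearest to $A_Q$, and let $Q^+$ be the smallest member of $\mathscr T$ which strictly contains $Q$. For the largest cube set $A_{Q^+}=B_{Q^+}=0$. By Lemma 2.3,

$$|x-B_{q_x}(t_{q_x})|\le Ch,\qquad x\in H.\tag{3.6}$$

Suppose $Q\in\mathscr T$ and $Q\subsetneq R$. Let $\mathscr C(Q)$ be the chain of cubes $P$ with $Q\subset P\subsetneq Q^+$. Each such $P$ has $\alpha_P=\alpha_Q$ and $h\le\ell(P)<L$. By the Cauchy–Schwarz inequality and (3.4),

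$$\|A_Q-A_{Q^+}\|_Q^2\le\Big(\sum_{P\in\mathscr C(Q)}\Delta_P\Big)^2\le\frac{2h^2}{w}\sum_{P\in\mathscr C(Q)}e_P.\tag{3.7}$$

If $\ell(Q)\ge L$, then (3.7) holds with $\mathscr C(Q)=\{Q\}$, since $\ell(Q)^{2-m}\le h^{2-m}\le h^2/w$.

The chains $\mathscr C(Q)$ are disjoint. Indeed, if a cube $P$ contains two distinct members of $\mathscr T$, then the smallest cube containing both belongs to $\mathscr T$ and is contained in $P$. So $Q^+\subset P$ for at least one of the two. Since

$$\|B_Q-B_{Q^+}\|_Q^2\le2\|A_Q-A_{Q^+}\|_Q^2+Ch^2,$$

it follows that

$$Y:=\sum_{Q\in\mathscr T}\alpha_Q\frac{\|B_Q-B_{Q^+}\|_Q^2}{4h^2}\le w^{-1}\sum_Q\alpha_Qe_Q+C(M+N).\tag{3.8}$$

The *code* of the selection consists of the integers $s_R$, the set of pairs $(x,q_x)$, and the maps $B_Q$, $Q\in\mathscr T$. The code determines $Y$. By (3.8),

$$e^Z\le\sum_{\text{codes}}\mathbf 1_{[H\subset\Pi]}\exp\{C(M+N)-Y-C_1\sigma\},\tag{3.9}$$

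where the sum is over the deterministic family of all codes which can arise when $\Pi=\mathbb Z^d$.

*Summing over codes.* Fix the numbers $s_R$ and $N_R$. We list in order the $N_R$ pairs belonging to $R$, and compensate by dividing by $N_R!$. There are at most $(L/h)^{mN_R}$ choices for the cubes $q_x$ in this list. These choices, for all $R$, determine $\mathscr T$. Given the maps $B_Q$, (3.6) leaves at most $Ch^d$ choices for each $x$. The $N$ sites are distinct, so $P(H\subset\Pi)\le p^N$.

Next sum $e^{-Y}$ over the maps $B_Q$ by (3.5), beginning with the smallest cubes. The members of $\mathscr T$ strictly inside $R$ give a factor of at most $(C2^{s_R/2})^{2N_R}$. The cubes of side at least $L$ give a factor of at most

$$\exp\Big\{\sum_{i\ge0}M2^{-mi}(C+Di)\Big\}\le e^{CM}.$$

The $N_R$ are not all zero. Taking expectations in (3.9), we obtain

$$\begin{aligned}Ee^Z&\le e^{CM}\sum_{(s_R)}e^{-C_1\sigma}\sum_{(N_R)\ne0}\prod_R\frac{(C\theta2^{s_R})^{N_R}}{N_R!}\\&=e^{CM}\sum_{(s_R)}e^{-C_1\sigma}\big(e^{C\theta\sigma}-1\big).\end{aligned}$$

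Since $M\le\sigma$ and $\theta\le2^d$, we have $e^{CM}(e^{C\theta\sigma}-1)\le\theta e^{C'\sigma}$, where $C'$ depends only on $d$. Take $C_1=C'+1$. Then

$$Ee^Z\le\theta\Big(\sum_{s\ge0}e^{-2^s}\Big)^M\le\theta.\qquad\square$$

PROOF OF PROPOSITION 3.1. Let $n=2^K$ and suppose $\Psi_K(X)\le1$. For $0\le k\le K$ put

$$w_k=2^{mk},\qquad\Pi_k=\{x:w_k<X_x\le2^mw_k\}.$$

*Choice of scales.* Let

$$\beta_k=\max\Big\{2^{k-K},\ \max_{0\le i\le K}2^{-|i-k|}\Phi(b_i)\Big\}.$$

Then $\Phi(b_k)\le\beta_k\le1$, $\sum_k\beta_k\le5$ and $\frac12\le\beta_{k+1}/\beta_k\le2$. Set

$$\lambda_k=\lfloor m^{-1}\log_2(1/\beta_k)\rfloor,\qquad L_k=2^{k+\lambda_k}\le n,\qquad M_k=(n/L_k)^m.$$

Since $|\lambda_i-\lambda_k|\le\lceil|i-k|/2\rceil$, we have $L_i\ge2L_k$ whenever $i\ge k+2$. Moreover

$$\sum_kw_kM_k=n^m\sum_k2^{-m\lambda_k}\le2^mn^m\sum_k\beta_k\le Cn^m.\tag{3.10}$$

If $m\ge3$, take $h_k=2^k$. If $m=2$, let $h_k$ be the smallest power of two which is at least $2^k(\lambda_k\vee1)^{1/2}$. In both cases $h_k\le L_k$, and (3.4) holds for $(w_k,h_k,L_k)$. For $m\ge3$ this is because the sum in (3.4) is geometric. For $m=2$ it is because the sum has at most $\lambda_k$ terms, each equal to one.

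When $b_k>0$ we have $\lambda_k\le\ln(1/\beta_k)\le\ln(1/b_k)$. Hence, in all cases,

$$\theta_k:=p_kh_k^cL_k^m=b_k(h_k/2^k)^c\,2^{m\lambda_k}\le\frac{2^c\Phi(b_k)}{\beta_k}\le2^c\min\{1,2^{K-k}\Phi(b_k)\}.\tag{3.11}$$

Thus Lemma 3.1 applies to $\Pi_k$ with $p=p_k$. Call the resulting variable $Z_{k,K}$.

*Sharing the energy.* Fix an integer $g\ge2$ with $C_12^{1-g}\le\frac12$, and let $I$ be a residue class modulo $g$ in $\{0,\dots,K\}$. Fix a surface $\gamma$, and choose a preimage $t_x$ for each site $x$ of its image. Put $H_k=\Pi_k\cap\gamma(T_n)$ and $N_k=\operatorname{card}H_k$.

For each $k\in I$ with $N_k\ge1$ we form a selection with $H=H_k$. For a cube $R$ of side $L_k$, let $s_R$ be the largest $s\ge0$ such that $k+s\in I$ and $t_x\in R$ for some $x\in H_{k+s}$. If there is no such $s$, let $s_R=0$. Denote the associated quantities by $\sigma_k$ and $\alpha_{k,Q}$. For $i>k$, at most $N_i$ cubes have $s_R=i-k$. Therefore

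$$\sigma_k\le M_k+\sum_{i\in I,\,i>k}2^{i-k}N_i.\tag{3.12}$$

We claim that for every cube $Q$,

$$\sum_k\alpha_{k,Q}\le C.\tag{3.13}$$

The terms from the first line of (3.3) add up to at most 2, because the $L_k$, $k\in I$, are distinct powers of two. If there are terms from the second line, let $k^*$ be the largest $i\in I$ such that $t_x\in Q$ for some $x\in H_i$. Each such term has $k\le k^*$ and $s_R\ge k^*-k$. These terms thus add up to at most $\sum_{s\ge0}2^{-s/D}$. This proves (3.13).

By the definition of $Z_{k,K}$,

$$w_kN_k\le\sum_Q\alpha_{k,Q}e_Q+C_1w_k\sigma_k+w_kZ_{k,K}^+.$$

Sum over those $k\in I$ with $N_k\ge1$, and use (2.3), (3.10), (3.12) and (3.13). This gives

$$\sum_{k\in I}w_kN_k\le Cn^m+C_1\sum_{s\ge g}2^{-(m-1)s}\sum_{i\in I}w_iN_i+\sum_{k\in I}w_kZ_{k,K}^+.$$

By the choice of $g$, the middle term is at most half of the left side. We absorb it and add over the $g$ residue classes. Masses not exceeding one contribute at most $(n+1)^m$. The variables $Z_{k,K}$ do not depend on $\gamma$, so

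$$W_n\le Cn^m+C\sum_{k\le K}2^{mk}Z_{k,K}^++\sum_{|x|\le mn}X_x\mathbf 1_{[X_x>2^{m(K+1)}]}.\tag{3.14}$$

*The two bounds.* We have $EZ_{k,K}^+\le Ee^{Z_{k,K}}\le2^c$. The last sum in (3.14) has expectation at most

$$Cn^d\sum_{k>K}2^{mk}p_k=Cn^m\sum_{k>K}2^{-c(k-K)}b_k\le Cn^m.$$

This proves the first assertion.

If $\Psi_\infty(X)\le1$, then (3.14) holds for every $K$. By (3.11) and Markov's inequality,

$$\sum_K\sum_{k\le K}P(Z_{k,K}>2^{K-k})\le2^c\sum_k\Phi(b_k)\sum_{j\ge0}2^je^{-2^j}<\infty.$$

The last sum in (3.14) is nonzero with probability at most $Cb_{K+1}$, which is also summable. Outside these events, the right side of (3.14) is at most $Cn^m$, since $m\ge2$. This proves (3.2). □

For the lower bound we construct a random function of small energy which passes near many heavy sites. We then keep only the sites at which the maximal function of its gradient is bounded. This last step is the Lipschitz truncation of Sobolev functions; see Acerbi and Fusco (1984) and Hajłasz (1996).

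LEMMA 3.2. *There is a constant $C_2$ with the following property. Let $N=2^J$ with $J\ge0$, and let $V=\{N,\dots,2N-1\}^m$. Let $\mathscr F$ be the family of sets $F\subset V\times\mathbb Z^c$ such that*

$$|x|\le C_2N,\qquad|x-x'|\le C_2|t-t'|,\qquad\text{for all }(t,x),(t',x')\in F.$$

*If $\sum_{k\le J}\Phi(b_k)\ge\frac12$, then $E\max_{F\in\mathscr F}\sum_{z\in F}X_z\ge N^m/C$.*

PROOF. *Reduction to independent strata.* Start with $a_k=2^{dk}(p_k-p_{k+1})$ for $k<J$, and $a_J=b_J$. By Lemma 2.1, $\sum\Phi(a_k)\ge\eta$ for a constant $\eta=\eta(d)>0$, which we take to be at most $3^{-d}/4$. Decrease the $a_k$ until this sum equals $\eta$. Then discard every index with $\Phi(a_k)<\eta2^{k-J-2}$. From now on only the remaining indices are used. They satisfy

$$\eta/2\le\sum_k\Phi(a_k)\le\eta.\tag{3.15}$$

Put $q_k=2^{-dk}a_k$. Let $\Pi_k$ now denote independent random sets, with $\Pi_k$ containing each site independently with probability $q_k$. Give each site $z$ the mass $\max\{2^{mk}:z\in\Pi_k\}$, or zero if it belongs to none of the sets. Since $\sum_{i\ge k}q_i\le p_k$, these i.i.d. masses are stochastically smaller than $X$. It suffices to prove the lemma for them.

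*The detours.* In this proof let $\lambda_k=\ln(e^d+1/a_k)$ if $m=2$, and $\lambda_k=1$ if $m\ge3$. Put $h_k=2^k\lambda_k^{1/2}$, so that

$$2^{mk}q_kh_k^c=\Phi(a_k).\tag{3.16}$$

By (2.2), $\eta2^{k-J-2}\le\Phi(a_k)\le Ca_k^{1/2}$. Hence $\lambda_k\le C(1+J-k)$, and so $h_k\le CN$. For $s\in\mathbb R^m$ define

$$\psi_k(s)=\min\Big\{1,\ \frac4{\lambda_k}\ln^+\frac{h_ke^{\lambda_k/4}}{|s|_2}\Big\}.$$

This function equals one for $|s|_2\le h_k$ and vanishes for $|s|_2\ge h_ke^{\lambda_k/4}$. Direct calculation gives

$$h_k|\nabla\psi_k|\le4,\qquad h_k^2\int|\nabla\psi_k|^2\le C2^{mk}.\tag{3.17}$$

For $m=2$ the second bound uses $\int|\nabla\psi_k|_2^2=8\pi/\lambda_k$. Since $a_k\le Ce^{-\lambda_k}$, and $\lambda_k=1$ unless $m=2$, we also have

$$q_kh_k^{c+1}\sup_s\sum_{t\in\mathbb Z^m}\psi_k(s-t)\le C2^ka_k\lambda_k^{(d+1)/2}e^{m\lambda_k/4}\le C2^k.\tag{3.18}$$

*The random function.* Write $\bar f(t)$ for the mean of $f$ over the Euclidean unit ball centered at $t$. We define $u_k:\mathbb R^m\to\mathbb R^c$ in decreasing order of $k$. For $t\in V$ and $y\in\mathbb Z^c$ with $|y|\le h_k$, put

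$$x_k(t,y)=\Big\lfloor\sum_{i>k}\bar u_i(t)\Big\rfloor+y,\qquad\xi_k(t,y)=\mathbf 1_{[(t,x_k(t,y))\in\Pi_k]},$$

where the integer part is taken coordinatewise. Then set

$$u_k(s)=\sum_{t,y}\xi_k(t,y)\,y\,\psi_k(s-t).$$

Given the sets $\Pi_i$ with $i>k$, the sites examined at stage $k$ are fixed and distinct. Hence all the $\xi_k(t,y)$ are independent, with means $q_k$.

Let $u=\sum_ku_k$. Since $\sum_yy=0$, replacing each $\xi_k(t,y)$ by $\xi_k(t,y)-q_k$ does not change $u$. By independence and (3.15)–(3.17),

$$E\int|\nabla u|^2\le CN^m\sum_kq_kh_k^c2^{mk}\le CN^m.$$

Let $\mathcal M(t)$ be the supremum of the means of $|\nabla u|$ over the balls with center $t$ and radius at least one. It is at most $C$ times the Hardy–Littlewood maximal function of $|\nabla u|$ at any point within distance $\frac12$ of $t$. The $L_2$ maximal theorem therefore gives $\sum_{t\in V}E\mathcal M(t)^2\le CN^m$. So there is a deterministic set $V'\subset V$, containing at least half of $V$, on which $E\mathcal M(t)^2\le C$.

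For distinct $t,t'\in V$,

$$|\bar u(t)-\bar u(t')|\le C|t-t'|\big(\mathcal M(t)+\mathcal M(t')\big).\tag{3.19}$$

To see this, note that by Poincaré's inequality, for $r\ge1$ the mean of $u$ over the ball $B(t,2r)$ differs by at most $Cr\mathcal M(t)$ from its mean over any ball of radius $r$ contained in it. Apply this to concentric balls of radii $1,2,4,\dots$ about each of the two points. When $r$ first exceeds $|t-t'|_2$, apply it to $B(t',r)\subset B(t,2r)$. Adding the estimates gives (3.19).

*Choosing the sites.* Call $(k,t,y)$ a *candidate* if $\xi_k(t,y)=1$, and write $x=x_k(t,y)$. Call a candidate *good* if both of the following hold:

(i) $\mathcal M(t)\le C_3$, $\ |x|\le C_3N$ and $|x-\bar u(t)|\le C_32^k$;

(ii) there is no other candidate $(i,t',y')$ with $i\ge k$ and $|t-t'|\le2^i$.

Fix $(k,t,y)$ with $t\in V'$, and condition on $\xi_k(t,y)=1$. The other $\xi$'s keep their joint law. By (3.15) and (3.16), (ii) fails with conditional probability at most

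$$3^d\sum_i2^{mi}h_i^cq_i\le3^d\eta\le\tfrac14.$$

Consider (i). By (3.17), setting $\xi_k(t,y)$ equal to one increases $\mathcal M(t)$ by at most $C$. So $\mathcal M(t)$ has conditional mean at most $C$. By (3.18), the candidates of level $i$ other than $(k,t,y)$ contribute at most $C2^i$ to $\bar u(t)$ in mean absolute value. The candidate $(k,t,y)$ itself contributes exactly $y$, since $h_k\ge1$. It follows that $|x-\bar u(t)|$ has conditional mean at most $1+C\sum_{i\le k}2^i\le C2^k$. Similarly, $|x|$ has conditional mean at most $1+h_k+C\sum_{i\le J}2^i\le CN$.

By Markov's inequality we can fix $C_3$ so that (i) fails with conditional probability at most $\frac14$. The candidate is then good with conditional probability at least $\frac12$.

If $(k,t,y)$ and $(i,t',y')$ are distinct good candidates with $k\le i$, then $|t-t'|>2^i$ by (ii). By (i) and (3.19), their sites satisfy

$$|x-x'|\le2C_32^i+CC_3|t-t'|\le C_2|t-t'|$$

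for a suitable $C_2\ge C_3$. Thus the sites of the good candidates are distinct and form a member of $\mathscr F$. There are at least $h_k^c$ values of $y$ at level $k$, so the expected mass of this set is at least

$$\frac12\cdot\frac{N^m}2\sum_k2^{mk}q_kh_k^c\ge\frac{\eta N^m}8.\qquad\square$$

PROOF OF PROPOSITION 3.2. Fix an integer $\rho>mC_2$. Let $J=K-K_0$, where $K_0$ is a sufficiently large constant depending only on $d$.

Suppose first that $J\ge0$ and $\sum_{k\le J}\Phi(b_k)\ge\frac12$. Since the masses are i.i.d., Lemma 3.2 remains true for the image of $\mathscr F$ under any fixed injection of $\mathbb Z^d$ into itself. The injection $(t,x)\mapsto(\rho t,x)$ takes each $F\in\mathscr F$ to a set satisfying the hypothesis of Lemma 2.2(a), provided $\rho2^{J+1}\le n$. This holds if $K_0$ is large, and the bound for $EG_n$ follows.

If $m=d-1$, use instead the injection

$$(t,x)\mapsto\rho\Big(t_1,\dots,t_m,-\sum_at_a\Big)+x(1,\dots,1).$$

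For $t\ne t'$, the difference of the first terms has coordinate sum zero and norm at least $\rho|t-t'|$. It therefore has a positive and a negative coordinate, each of modulus at least $\rho|t-t'|/m$. For two points of $F$ this exceeds $|x-x'|$. Hence the image of $F$ is an antichain. All these images lie in one box of side $C2^J$, which can be translated into $\{1,\dots,n\}^d$ if $K_0$ is large. The bound for $EU_n$ follows.

In the remaining case, the terms of $\Psi_K(X)$ with $k>J$ add up to more than $\frac12$. Then either $\sum_{k>K}2^{-c(k-K)}b_k\ge\frac14$, or $b_k\ge1/C$ for some $k\ge0$ with $J<k\le K$. In both cases

$$\sum_{k>J}2^{mk}2^{dK}p_k\ge2^{mK}/C,$$

the sum being over nonnegative $k$. By Lemma 2.2(a), $G_n$ is at least the largest of $2^{dK}/C$ or more independent masses. The same is true of $U_n$. The expectation of such a maximum is at least

$$C^{-1}\sum_{k>J}2^{mk}\min(1,2^{dK}p_k)\ge2^{mK}/C.$$

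For the last inequality, a single term suffices if one of the minima equals one, and the preceding display applies otherwise. □

## 4. A strong law of large numbers.

We now combine the bounds of Section 3 with a gluing argument.

THEOREM 4.1 (Strong law). *Let $2\le m<d$ and $X\ge0$.*

(a) *If* (1.3) *holds, then $W_n/n^m$ and $G_n/n^m$ converge a.s. and in $L_1$ to finite constants, each lying between $\tau_\infty/C$ and $C\tau_\infty$. If $m=d-1$, then also $\limsup U_n/n^m\le C\tau_\infty$ a.s.*

(b) *If* (1.3) *fails, then $W_n/n^m$ and $G_n/n^m$ tend to infinity a.s. If $m=d-1$, so does $U_n/n^m$.*

For $m\ge3$, condition (1.3) is $EX^{d/m}<\infty$. For $m=2$ it is of a different nature.

PROPOSITION 4.1. *Let $m=2$.*

(a) *If $EX^{d/2}(LLX)^{(d-2)/2}<\infty$, then* (1.3) *holds. This is false for every smaller power of $LLX$.*

(b) *There is no measurable $\phi:[0,\infty)\to[0,\infty)$ such that* (1.3) *is equivalent to $E\phi(X)<\infty$ for all laws of $X$.*

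PROOF. The moment condition in (a) gives $\sum_kb_k(Lk)^{c/2}<\infty$. Considering separately $b_k\le k^{-2}$ and $b_k>k^{-2}$, we find that

$$\Phi(b_k)\le\Phi(k^{-2})+Cb_k(Lk)^{c/2},\qquad k\ge1.$$

So (1.3) holds. If $P(X>u)\asymp u^{-d/2}(Lu)^{-1}(LLu)^{-d/2}$, then $\Phi(b_k)\asymp1/(k\ln k)$ and (1.3) fails. But in this case $EX^{d/2}(LLX)^a<\infty$ for every $a<(d-2)/2$.

For (b), let $X$ equal $2\cdot4^k$ with probability $2^{-dk}a_k$ for $k\ge1$, and zero otherwise, where $0\le a_k\le1$. By Lemma 2.1, (1.3) holds if and only if $\sum\Phi(a_k)<\infty$. Also $E\phi(X)<\infty$ if and only if $\sum a_k\phi_k<\infty$, where $\phi_k=2^{-dk}\phi(2\cdot4^k)$.

If $(\phi_k)$ is bounded, take $a_k=k^{-1}(Lk)^{-d/2}$. Then only the second series converges. If it is unbounded, choose distinct $k_j$ with $\phi_{k_j}\ge2^j$. Take $a_{k_j}=2^{-j}$ and let the other $a_k$ vanish. Then only the first series converges. □

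The proof of Theorem 4.1 uses a consequence of a theorem of Talagrand (1995), in the form given by Martin (2004), Lemma 3.1. Let $S$ be the maximum of the sums of finitely many independent variables, each bounded in modulus by one, over a family of index sets of cardinality at most $r$. Then

$$P(|S-ES|\ge u)\le\exp\{64-u^2/64r\},\qquad u>0.\tag{4.1}$$

For paths and animals, the limit is obtained by concatenation; see Gandolfi and Kesten (1994) and Martin (2002). Surfaces must be joined along whole faces. We do this by reflection, and we use brackets to keep the reflected pieces from collecting the same masses.

LEMMA 4.1. *If $X$ is bounded, then $W_n/n^m$ and $G_n/n^m$ converge a.s. and in $L_1$ to constants.*

PROOF. We may assume $X\le1$. By (4.1) and the Borel–Cantelli lemma, it is enough to show that the normalized means converge. Fix $\delta\in(0,1)$.

Given an integer $h\ge1$, say that two surfaces of side $n$ have the same *type* if they agree on the boundary $\partial T_n$ and on $T_n\cap h\mathbb Z^m$. The boundary is connected and contains the origin. The logarithm of the number of types is therefore at most

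$$Cn^{m-1}+C(n/h+1)^m\ln(2h+1).$$

Apply (4.1) to the maximum over each type, and take a union bound. If $h$ is large, depending on $\delta$, then for all large $n$ some type has an expected maximum of at least $EW_n-\delta n^m$. Fix such a type. The images of all its surfaces lie in one set $F\subset[-mn,mn]^d$ of cardinality $O(n^m)$, since each of their sites is within $mh$ of one of the prescribed values. Here and below the $O(\cdot)$ constants may depend on $\delta$.

Let $g=\lceil\delta n\rceil$ and $r\ge2$. For $i\in\{0,\dots,r-1\}^m$ put $z_i=(gi,0)+\zeta_i$, where the $\zeta_i$ are independent and uniform on $\{0,\dots,g\}^d$. For each $i$, only $O(1)$ of the sets $F+z_{i'}$ can meet $F+z_i$. For $i'\ne i$, the expected cardinality of the intersection is at most

$$(\operatorname{card}F)^2g^{-d}=O(n^{2m-d})=o(n^m).$$

So for large $n$, and every $r$, we can fix the $z_i$ so that the cardinalities of the pairwise intersections add up to at most $\delta r^mn^m$. Let $\gamma_i$ be a surface of the chosen type which maximizes the mass of $z_i+\gamma_i(T_n)$.

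We now join these pieces. Consider the intervals $(n+2g)a+[0,n]$, $0\le a<r$, and the gaps between them. Let $\pi$ be the continuous function which runs linearly from $0$ to $n$ on the even intervals, runs from $n$ to $0$ on the odd ones, and is constant on the gaps. Let $\nu$ equal $a$ on the $a$th interval and be linear on the gaps. Apply both functions coordinatewise. Let $z(\cdot)$ be the multilinear interpolation of $i\mapsto z_i$, and define

$$\gamma(t)=\lfloor z(\nu(t))\rfloor+\gamma_{\lfloor\nu(t)\rfloor}(\pi(t)).$$

Suppose one coordinate of $t$ moves by one. If it moves within an interval, then $\nu(t)$ is unchanged and $\pi(t)$ moves to a neighbor. If it moves within a gap, then $\pi(t)$ stays at a point of $\partial T_n$, where all the $\gamma_i$ agree. In that case the first term changes by at most one, because neighboring $z_i$ differ by at most $2g$. Thus $\gamma-z_0$ is a surface of side at most $r(n+2g)$.

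The image of $\gamma$ contains every $z_i+\gamma_i(T_n)$. By translation invariance,

$$EW_{r(n+2g)}\ge r^m(EW_n-2\delta n^m).$$

Let $r\to\infty$, using monotonicity, and then let $n\to\infty$. We get

$$\liminf_nEW_n/n^m\ge(1+2\delta)^{-m}\big(\limsup_nEW_n/n^m-2\delta\big).$$

Since $\delta$ is arbitrary, the limit exists.

For graphs, choose a type of graphs in the same way, and use $g=0$ and no translations. On the tile $ni+T_n$ put $\varphi(t)=\varphi_i(\pi(t))$, where $\varphi_i$ is of the chosen type and is optimal for the reflected masses over that tile. The definitions agree on common faces. Only the $O(n^{m-1})$ sites per tile which lie over these faces are counted more than once. The same conclusion follows. □

PROOF OF THEOREM 4.1. Write $W_n(Y)$ for the maximum formed from masses $Y$. For $r>0$,

$$W_n(X\wedge r)\le W_n(X)\le W_n(X\wedge r)+W_n((X-r)^+).\tag{4.2}$$

Suppose (1.3) holds, and let $\varepsilon>0$. Then $\Psi_\infty(X/\varepsilon)<\infty$. By dominated convergence, $\Psi_\infty((X-r)^+/\varepsilon)\le1$ for large $r$. For such $r$, Proposition 3.1, the Borel–Cantelli lemma and monotonicity in $n$ give

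$$\limsup_nn^{-m}W_n((X-r)^+)\le C\varepsilon\quad\text{a.s.},\qquad\sup_{n\ge1}n^{-m}EW_n((X-r)^+)\le C\varepsilon.$$

By Lemma 4.1 and (4.2), $W_n/n^m$ converges a.s. and in $L_1$ to the increasing limit of the constants for $X\wedge r$, and this limit is finite. The same argument applies to $G_n$.

Proposition 3.1 bounds both constants by $C\tau_\infty$. If $\tau<\tau_\infty$, then $\Psi_K(X/\tau)>1$ for all large $K$, so Proposition 3.2 bounds them below by $\tau/C$. The assertion about $U_n$ follows from (3.2), Lemma 2.2(b) and monotonicity in $n$.

Now suppose (1.3) fails. For each $\tau>0$ there is an $r$ with $\Psi_K((X\wedge r)/\tau)>1$ for all large $K$. By Proposition 3.2 and (4.1),

$$\liminf_nn^{-m}G_n(X\wedge r)\ge\tau/C\quad\text{a.s.}$$

The same holds for $U_n$ when $m=d-1$, since an antichain of $\{1,\dots,n\}^d$ has at most $n^{d-1}$ points. Letting $\tau\to\infty$ proves (b). □

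## 5. Remarks.

Theorem 3.1, and the criterion (1.3) for growth of order $n^m$, apply to every family of surfaces which contains the graphs. The self-avoiding surfaces, for which $\gamma$ is injective, are one example. We have proved the existence of a finite limit only for $W_n$ and $G_n$, and not for intermediate families or for antichains.

The result on antichains gives a necessary condition for signed partial sums. Let $\{Y_x\}$ be i.i.d. real variables, let $d\ge3$, and put $S(A)=\sum_{x\in A}Y_x$ for the lower layers $A$ of $\{1,\dots,n\}^d$. The points strictly below an antichain form a lower layer, and adding any subset of the antichain gives another. Hence $\sup_A|S(A)|\ge U_n/2$, where $U_n$ is formed from the masses $|Y_x|$.

It follows that $n^{1-d}\sup_A|S(A)|\to\infty$ a.s. unless $|Y|$ satisfies (1.3) with $m=d-1$. In particular, suppose $Y$ is in the domain of normal attraction of a stable law of index $\alpha=d/(d-1)$. Then the normalized process $n^{-d/\alpha}S$ is not bounded in probability, so a uniform stable limit theorem of the kind proposed by Ossiander (1987) fails for this process at the critical index. When $d=3$, even $E|Y|^{3/2}<\infty$ does not prevent the divergence.

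The proof of Proposition 3.1 uses independence only through the inequality

$$P(X_x>u\text{ for all }x\in H)\le P(X>u)^{\operatorname{card}H}.$$

That proposition therefore holds for all identically distributed masses with this property, including negatively associated ones.

It would be interesting to know whether the ratio of the two sides in Corollary 3.1 converges. The truncation in Section 4 does not decide this, because at the critical tail an unbounded number of strata contribute to the leading term.
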